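# The Normal Triangle Was There All Along: A Covariance Identity and Worst-Case Rates for Interweaving Under Log-Concavity

Claude

*Autonomous unpublished manuscript*

How much of the normal theory of data augmentation (DA) survives when the posterior is not normal? Suppose the negative log density is smooth, with a positive definite and integrable Hessian. We show that covariances of nonlinear functions are then exact mixtures of covariances of linear functions under normal laws, whose precision matrices are averages of that Hessian. The mixing distribution does not depend on the functions, so the identity handles any number of overlapping augmentations at once.

Consequently, over all log-concave posteriors with Hessians in a given convex set, the worst $L^2$ convergence rate of a two-step or random-scan sampler built from linear augmentations equals the worst rate among the normal posteriors, in every dimension. For three-step interweaving with a scalar parameter, the two worst spectral gaps agree within a factor of three. A companion result covers smooth nonlinear augmentations.

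We apply these results to latent normal regression with known covariance and log-concave likelihood factors, which includes probit regression. Under a flat prior, we find the exact worst-case rate of the ancillarity-sufficiency interweaving strategy over this class, and show that interweaving with any other fixed linear residual has worst-case rate one. For Poisson and logistic likelihoods with a log-concave prior, exact direct residual augmentation has rate at most $1-e^{-\sigma^2}$, where $\sigma^2$ is the largest latent variance, whatever the data, design, and dimension.

**Key Words:** ASIS; Brascamp–Lieb inequality; Maximal correlation; MCMC; Probit regression; Residual augmentation.

## 1. NORMAL THEORY: FROM GUIDE TO GUARANTEE

### 1.1 WHAT NORMAL CALCULATIONS HAVE DELIVERED

Let $\theta$ be a parameter and $Y$ the augmented data. All distributions below are conditional on the observed data unless we are specifying a model. The *rate* of a sampler is the spectral radius of its Markov operator on mean-zero square-integrable functions, and its *gap* is one minus its rate.

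The DA sampler alternates between draws of $Y$ given $\theta$ and of $\theta$ given $Y$. Its rate is $R^2(\theta,Y)$, where $R$ denotes maximal correlation (Liu, Wong, and Kong 1994). Under joint normality, $R$ is attained by linear functions (Lancaster 1957), so rates become eigenvalues of matrices (Amit 1991; Roberts and Sahu 1997). Much practical advice on parameterization rests on such calculations (Papaspiliopoulos, Roberts, and Sköld 2007), or on their large-sample counterparts involving missing information (Meng and van Dyk 1999; Sahu and Roberts 1999).

For log-concave targets, Ascolani, Lavenant, and Zanella (2024) proved that the random-scan Gibbs sampler contracts relative entropy at a rate set by a condition number, and Power (2026) extended this to nonuniform scans. Ascolani and Zanella (2025) obtained bounds for the probit sampler of Albert and Chib (1993) that hold for all responses, provided the prior is a proper normal. These results concern disjoint coordinate blocks. Their constants compare a global lower bound on curvature with global upper bounds.

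### 1.2 THREE VARIABLES AND ONE TRIANGLE

The interweaving strategy of Yu and Meng (2011) uses a second augmentation $\tilde Y$ and cycles through
$$\theta\to Y\to\tilde Y\to\theta ,$$
drawing each variable given the previous one. Typically $\tilde Y$ is a function of $(\theta,Y)$, so the three variables are not disjoint blocks. The best-known case is the ancillarity-sufficiency interweaving strategy (ASIS).

Xu, Meng, and Yu (2013) proposed taking $\tilde Y$ to be a regression residual. For a standardized bivariate normal posterior with correlation $r>0$ and $\tilde Y=Y-c\theta$, they found the interweaving rate to be $|t|$, where
$$t=\frac{r(r-c)(1-cr)}{1+c^2-2rc} \tag{1.1}$$
is the product of the three pairwise correlations. The rate is at most $1/8$ in the "safe zone" $r\le c\le 1/r$, because it is then the product of the cosines of a nonobtuse triangle. They obtained a weaker bound for scale mixtures of normals, and interpreted ASIS as a minimax choice.

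They also identified the obstacle to a general theory. Without normality, different pairs of variables attain their maximal correlations at different nonlinear functions, and no single triangle appears to contain them all. The recent analysis of ASIS by Nakakita et al. (2025) is also confined to a normal model.

### 1.3 ONE MORE AUGMENTATION

We show that, under log-concavity, the normal triangle exists if we allow it to be random. Theorem 1 constructs an auxiliary variable $\Xi$ such that, for computing covariances, we may replace the posterior by a normal law depending on $\Xi$, and replace every function by a linear one. A function of a linear augmentation is replaced by a linear function *of the same augmentation*. Inequalities that are linear in covariances therefore pass from normal models to log-concave ones with no loss in the constant.

The construction repeatedly conditions two independent copies on their midpoint. Passing to the sum and difference of two copies is an old device for proving correlation inequalities (Lebowitz 1974) and Gaussian extremality (Lieb 1990; Geng and Nair 2014). Related convolution arguments appear in Courtade (2020) and Milman, Nakamura, and Tsuji (2026). Decomposing a measure by a martingale is the theme of stochastic localization (Eldan 2013).

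The closest covariance formula we know is that of Helffer and Sjöstrand (1994). It inverts a differential operator, whereas ours inverts only a matrix. For a normal law, our identity reduces to the classical interpolation formula (see Houdré, Pérez-Abreu, and Surgailis 1998).

Section 2 presents the identity and its consequences for convergence rates. Section 3 uses them to compare data-free and data-dependent augmentations in regression. Section 4 discusses what remains open. Proofs are in the appendices.

## 2. A COVARIANCE IDENTITY AND THE EXTREMALITY OF NORMAL MODELS

### 2.1 THE IDENTITY

Let $Z\in\mathbb R^d$ have density $\pi=e^{-U}$, and write $H=\nabla^2U$. Call $\pi$ *regular* if $U\in C^2$, $H(z)$ is positive definite for every $z$, and $E\|H(Z)\|<\infty$. Call $F$ *admissible* if $F\in C^1$, $E|F(Z)|^2<\infty$, and $E|\nabla F(Z)|<\infty$.

**Theorem 1.** *If $\pi$ is regular, there is a random sequence $\Xi$, jointly distributed with $Z$, such that for all admissible real functions $F$ and $G$,*
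$$\operatorname{Cov}\{F(Z),G(Z)\}=E\Big\{E[\nabla F(Z)\mid\Xi]^\top\,E[H(Z)\mid\Xi]^{-1}\,E[\nabla G(Z)\mid\Xi]\Big\}. \tag{2.1}$$

To interpret (2.1), take $F=G$. If $\Xi$ were constant, the right side would be the Cramér–Rao lower bound on the variance. If $\Xi$ were $Z$, it would be the upper bound of Brascamp and Lieb (1976). The theorem says that one intermediate amount of information gives equality for all functions simultaneously.

The expression in braces is the covariance of two linear functions under $N(0,\bar H^{-1})$, where $\bar H=E[H(Z)\mid\Xi]$.

### 2.2 LINEAR AND NONLINEAR AUGMENTATIONS

A *normal model* is a tuple $(N_0,\dots,N_k)$ of centered, jointly normal vectors. We say that a family $\mathcal N$ of normal models *represents* the random elements $(Y_0,\dots,Y_k)$ if the following holds. For all square-integrable functions $f_j$, the covariance matrix of
$$\big(f_0(Y_0),\dots,f_k(Y_k)\big)$$
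lies in the closed convex cone generated by the covariance matrices of
$$\big(a_0^\top N_0,\dots,a_k^\top N_k\big),$$
as the vectors $a_j$ and the model in $\mathcal N$ vary. We allow the $f_j$ and $a_j$ to be complex, with Hermitian covariance matrices, because an interweaving operator can have complex spectrum.

For a convex set $\mathcal C$ of positive definite matrices, let $\mathcal P(\mathcal C)$ be the closure in total variation of the regular densities with $H(z)\in\mathcal C$ for all $z$. The set $\mathcal C$ need not be bounded or bounded away from singularity. Taking the closure admits nonsmooth likelihoods and truncations, as Lemma B.1 shows.

**Theorem 2.** *Let $Z\sim\pi\in\mathcal P(\mathcal C)$, and let $A_0,\dots,A_k$ be any matrices with $d$ columns. Then $(A_0Z,\dots,A_kZ)$ is represented by the models*
$$(A_0N,\dots,A_kN),\qquad N\sim N(0,H^{-1}),\quad H\in\mathcal C. \tag{2.2}$$

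Exact regression residuals are usually nonlinear, and latent variables may be discrete. The next result covers these cases by assuming log-concavity only for the marginal posterior of $\theta$.

**Theorem 3.** *Let $\theta\in\mathbb R^p$ have a regular density, and let $J(\theta)$ be the Hessian of its negative logarithm. Let $Y_1,\dots,Y_k$ take values in standard Borel spaces, with conditional densities $p_j(y\mid\theta)$ that are positive and $C^1$ in $\theta$. Put $s_j=\nabla_\theta\log p_j(Y_j\mid\theta)$, and suppose $E[|s_j|^2\mid\theta]$ is locally bounded and has finite expectation. Let $M(\theta)$ be the matrix with blocks $E[s_is_j^\top\mid\theta]$.*

*Then $(\theta,Y_1,\dots,Y_k)$ is represented by the models*
$$N_0\sim N(0,J^{-1}),\qquad N_j=\Gamma_jN_0+e\quad(j=1,\dots,k). \tag{2.3}$$
*Here $e$ is a standard normal vector of any finite dimension, independent of $N_0$, and $\big(J,(\Gamma_i^\top\Gamma_j)_{ij}\big)$ ranges over the convex hull of $\{(J(\theta),M(\theta)):\theta\in\mathbb R^p\}$.*

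The models (2.3) are the usual large-sample approximations, with observed information $J$ and missing informations $M_{jj}=\Gamma_j^\top\Gamma_j$. Theorem 3 involves no large-sample limit.

### 2.3 FROM COVARIANCES TO CONVERGENCE RATES

Let $P_j$ denote conditional expectation given $Y_j$, acting on mean-zero functions. A random-scan sampler chooses $j$ with probability $\omega_j$ and redraws the whole state given $Y_j$. Its rate is $\|\sum_j\omega_jP_j\|$. With $(Y_0,Y_1,Y_2)=(\theta,Y,\tilde Y)$, interweaving acts on functions of $\theta$ as $P_0P_1P_2$. We denote its rate by $r_{1\&2}$.

In a normal model, let $\Pi_j$ be the orthogonal projection onto the linear functions of $N_j$. Let $\rho$ be the supremum, over $\mathcal N$, of the lag-one autocorrelations of real linear functions of $N_0$ under interweaving. If that supremum is negative, set $\rho=0$.

We say that $(N_0,N_1,N_2)$ *splits* if, after an invertible linear transformation of each vector, it consists of independent triples of nondegenerate scalar variables, with each triple linearly dependent.

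**Theorem 4.** *Suppose $\mathcal N$ represents $(Y_0,\dots,Y_k)$.*

*(a) $R(Y_i,Y_j)\le\sup_{\mathcal N}\|\Pi_i\Pi_j\|$.*

*(b) $\|\sum_j\omega_jP_j\|\le\sup_{\mathcal N}\|\sum_j\omega_j\Pi_j\|$.*

*(c) The interweaving rate satisfies*
$$r_{1\&2}\le\frac12\sup_{\mathcal N}\|\Pi_0(\Pi_1+\Pi_2)\Pi_0\|\le1-\frac{1-\rho}{3}. \tag{2.4}$$

*(d) If every model in $\mathcal N$ splits, then*
$$r_{1\&2}\le\Big(\frac{1+\sqrt{1+8\rho}}4\Big)^3\le\rho+\frac{(1-\rho)^2}{8}. \tag{2.5}$$

*In the setting of Theorem 2, the right sides of (a) and (b) equal the suprema of the left sides over $\mathcal P(\mathcal C)$. If also $\theta$ is scalar, the supremum of $r_{1\&2}$ over the normal members of $\mathcal P(\mathcal C)$ is at least $\rho$.*

Thus, for two-step and random-scan samplers with linear augmentations, normal posteriors are exactly the least favorable ones. This holds however the augmentations overlap.

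For nonlinear augmentations, the first bound in (2.4) has a familiar form. Let $\Lambda_j=(J+M_{jj})^{-1}M_{jj}$ be the fraction of missing information in (2.3). Since $\|\Pi_j(a^\top N_0)\|^2=a^\top\Lambda_jJ^{-1}a$, we obtain
$$r_{1\&2}\le\sup\ \lambda_{\max}\Big(\frac{\Lambda_1+\Lambda_2}{2}\Big), \tag{2.6}$$
with the supremum over the convex hull in Theorem 3. The matrices are averaged before the largest eigenvalue is taken. The bound therefore remains useful when the two augmentations are slow in different directions.

The identity also gives an average-case bound. Let $\pi$ be regular and $Y_j=A_jZ$. Write $g(H)=1-\|\sum_j\omega_j\Pi_j\|$ for the random-scan gap in (2.2), and suppose it is positive for every positive definite $H$. For admissible $F$, put $a=E[\nabla F(Z)\mid\Xi]$. The asymptotic variance of the random-scan average of $F$ is then at most
$$E\Big[\Big(\frac{2}{g(\bar H)}-1\Big)\,a^\top\bar H^{-1}a\Big]. \tag{2.7}$$
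By (2.1), the integrated autocorrelation time is thus bounded by a weighted average of normal-theory values.

### 2.4 INSIDE AND OUTSIDE THE SAFE ZONE

When $\theta$ and $Y$ are scalar and $\tilde Y=Y-c\theta$, every model (2.2) splits. Its lag-one autocorrelation is (1.1) after standardization. Theorem 4 gives
$$\rho\le\sup_{\mathcal P(\mathcal C)}r_{1\&2}\le\rho+\frac{(1-\rho)^2}{8}. \tag{2.8}$$
Inside the safe zone, $\rho=0$ and the upper bound is $1/8$. Outside it, as $\rho\to1$, the ratio of the worst log-concave gap to the worst normal gap tends to one.

There is also a safe zone in every dimension. Let $\theta,Y\in\mathbb R^p$ have posterior density proportional to
$$\exp\{-\psi_0(\theta)-\psi_1(Y)-\psi_2(Y-\theta)\}.$$
Suppose two of the three functions are quadratic, with proportional positive definite Hessians, and the third is any convex function. The third could, for example, be a fused lasso penalty or an order restriction. Then interweaving $Y$ with $Y-\theta$ has rate at most $1/8$ (see Appendix C).

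## 3. ROBUSTNESS AND EFFICIENCY IN LATENT NORMAL REGRESSION

### 3.1 THE EXACT WORST CASE FOR ASIS

Consider the model
$$Y\mid\theta\sim N_n(X\theta,\Sigma),\qquad p(Y_{\rm obs}\mid Y,\theta)\propto\prod_{i=1}^n e^{-\psi_i(Y_i)}. \tag{3.1}$$
Here $Y_i$ now denotes the $i$th coordinate of $Y$, the matrix $X$ is $n\times p$ of rank $p$, and $\Sigma$ is known and positive definite. Each $\psi_i:\mathbb R\to(-\infty,\infty]$ is convex. In probit regression, $\Sigma=I$ and $e^{-\psi_i}$ is the indicator of a half-line. Logistic-normal and Poisson-lognormal regressions are other examples. ASIS interweaves $Y$ with $\tilde Y=Y-X\theta$.

Call a set $S$ of $p$ rows *elemental* if the submatrix $X_S$ is invertible, and define
$$\gamma=\min_{S\text{ elemental}}\lambda_{\min}\big\{(X^\top\Sigma^{-1}X)^{-1}X_S^\top\Sigma_{SS}^{-1}X_S\big\}\in(0,1]. \tag{3.2}$$
This is the smallest fraction of the complete-data information that an elemental set retains.

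**Theorem 5.** *Fix $X$ and $\Sigma$, and give $\theta$ a flat prior. Take suprema over all convex $\psi_1,\dots,\psi_n$ for which the posterior is proper.*

*(a) For ASIS, $\sup r_{1\&2}=1-\gamma$.*

*(b) For interweaving $Y$ with $Y-B\theta$, where $B$ is any fixed $n\times p$ matrix other than $X$, $\sup r_{1\&2}=1$.*

ASIS is therefore the unique minimax choice among fixed linear residuals, in every dimension. The worst-case rate jumps from $1-\gamma$ to $1$ under an arbitrarily small change in $B$. This is a multivariate form of the phase transition observed by Xu, Meng, and Yu (2013).

The constant $\gamma$ does not change when $\Sigma$ is rescaled. For an intercept-only model with $\Sigma=I$, it equals $1/n$. For the level of a stationary autoregression, with $\Sigma_{ij}\propto\phi^{|i-j|}$, it is
$$\gamma=\Big\{1+(n-1)\frac{1-\phi}{1+\phi}\Big\}^{-1}.$$
This case covers the level parameter of the stochastic volatility model of Kastner and Frühwirth-Schnatter (2014), with exact conditional draws and the other parameters fixed.

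For flat-prior probit regression, Theorem 5(a) bounds the rate for every response vector that gives a proper posterior. We claim sharpness over the class (3.1), and not within the probit family. When $\Sigma=I$, $\gamma^{-1/2}$ is a known condition number for weighted least squares (see Stewart 1989), and it can be very large for continuous covariates.

### 3.2 WHAT DEPENDENCE ON THE DATA CAN BUY

The direct residual augmentation (DRA) of Xu, Meng, and Yu (2013) is
$$\tilde Y=Y-E[Y\mid\theta,Y_{\rm obs}]. \tag{3.3}$$
It is uncorrelated with $\theta$, but this alone places no bound on their maximal correlation. Theorem 3 supplies one.

**Theorem 6.** *In (3.1), suppose each $\psi_i$ is $C^3$, with $\psi_i''>0$ and $|\psi_i'''|\le L\psi_i''$. Let the prior be log-concave, possibly flat, and let the posterior be proper. Put $\sigma^2=\max_i\Sigma_{ii}$. Then the DA sampler based on (3.3) has rate*
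$$R^2(\theta,\tilde Y)\le1-e^{-L^2\sigma^2}. \tag{3.4}$$

Poisson likelihoods with the log link and binomial likelihoods with the logit link satisfy the condition with $L=1$, for all counts and all positive exposures or numbers of trials. The bound does not involve $n$, $p$, $X$, the data, or the correlations in $\Sigma$.

For example, take an intercept-only Poisson model with $\Sigma=I$ and a flat prior. Exact DRA always has rate at most $1-e^{-1}<0.64$. In the same model, unbalanced exposures can bring the rate of ASIS arbitrarily close to $1-1/n$ (see Appendix D). Letting the augmentation depend on the data can thus improve the gap by a factor of order $n$.

## 4. LIMITATIONS AND OPEN QUESTIONS

We have proved exact normal extremality for two-step and random-scan samplers with linear augmentations. We have also proved it for flat-prior ASIS in (3.1), which reduces to a two-step sampler. For a general three-step cycle we have only the bounds (2.4) and (2.5), and we do not claim that normal posteriors are exactly least favorable there.

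Our rates are in $L^2$. Where they apply, the entropy bounds cited in Section 1.1 give better control of poor starting distributions. It would be useful to know which of our results have entropy versions.

Log-concavity is used in every application above. In particular, Section 3 does not cover unknown variance components, and Theorem 2 does not cover $t$ posteriors.

Finally, all conditional draws are assumed exact. For (3.3), both the regression function and the draw of $\theta$ given $\tilde Y$ can be expensive. Theorem 3 applies equally to smooth approximate residuals, so it offers a way to bound the speed lost by using a cheaper one.

## APPENDIX A: PROOF OF THE COVARIANCE IDENTITY

Write $\Phi(a,H)=a^\top H^{-1}a$. This function is continuous and jointly convex for positive definite $H$. Let $\chi_n=\chi(\cdot/n)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one near the origin.

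*Step 1: two classical bounds.* For regular $\pi$ and admissible $F$,
$$\Phi(E\nabla F,EH)\le\operatorname{Var}F\le E\,\Phi(\nabla F,H). \tag{A.1}$$
The right inequality is Theorem 4.1 of Brascamp and Lieb (1976). The left follows from Cauchy–Schwarz and the identities
$$E\nabla U=0,\qquad E[F\nabla U]=E\nabla F,\qquad E[\nabla U\nabla U^\top]=EH .$$

To justify these identities, integrate by parts to get
$$E[\chi_n^2|\nabla U|^2]=E[\chi_n^2\operatorname{tr}H]+2E[\chi_n\nabla\chi_n^\top\nabla U].$$
Hence $E[\chi_n^2|\nabla U|^2]\le2E\operatorname{tr}H+4E|\nabla\chi_n|^2$, and so $E|\nabla U|^2<\infty$. Each of $e^{-U}$, $Fe^{-U}$, and $(\partial_iU)e^{-U}$ is therefore integrable with an integrable gradient. The integrals of those gradients vanish, which gives the three identities.

*Step 2: construction of $\Xi$.* Put $Z_0=Z$ and $U_0=U$, and let $\mathcal F_0$ be trivial. At stage $k$, let $\pi_k\propto e^{-U_k}$. Draw $Z_k'\sim\pi_k$, conditionally independent of all previous variables given $\mathcal F_k$, and draw an independent fair sign $\varepsilon_{k+1}$. Define
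$$m_{k+1}=\frac{Z_k+Z_k'}2,\qquad Z_{k+1}=\varepsilon_{k+1}\frac{Z_k-Z_k'}2,$$
$$U_{k+1}(z)=U_k(m_{k+1}+z)+U_k(m_{k+1}-z),$$
and $\mathcal F_{k+1}=\sigma(m_1,\dots,m_{k+1})$. The function $e^{-U_{k+1}}$ is integrable because a log-concave density is bounded. Set $\Xi=(m_1,m_2,\dots)$.

We claim that, given $\mathcal F_k$, the variable $Z_k$ has law $\pi_k$, and $\varepsilon_1,\dots,\varepsilon_k$ are independent fair signs that are independent of $Z_k$. Suppose this holds at stage $k$. Given $\mathcal F_k$ and these signs, $Z_k$ and $Z_k'$ are independent with law $\pi_k$. Their half-difference, given also their midpoint, then has law $\pi_{k+1}$. This law is symmetric, so $Z_{k+1}$ also has law $\pi_{k+1}$ and is independent of $\varepsilon_{k+1}$. The claim follows by induction.

For $\varphi\in L^1(\pi)$, define $\varphi_0=\varphi$ and
$$\varphi_{k+1}(z)=\tfrac12\{\varphi_k(m_{k+1}+z)+\varphi_k(m_{k+1}-z)\}.$$
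Since $Z_k=m_{k+1}+\varepsilon_{k+1}Z_{k+1}$, averaging over the signs gives
$$\varphi_k(Z_k)=E[\varphi(Z)\mid\mathcal F_k,Z_k]. \tag{A.2}$$

*Step 3: following the variance.* Define $F^{(0)}=F$ and
$$F^{(k+1)}(z)=\tfrac12\{F^{(k)}(m_{k+1}+z)-F^{(k)}(m_{k+1}-z)\}.$$
Differentiation gives
$$\nabla F^{(k)}=(\nabla F)_k,\qquad\nabla^2U_k=2^kH_k. \tag{A.3}$$

The function $F^{(k+1)}$ is odd, so it has mean zero under $\pi_{k+1}$. Moreover,
$$F^{(k+1)}(Z_{k+1})=\tfrac12\varepsilon_{k+1}\{F^{(k)}(Z_k)-F^{(k)}(Z_k')\}.$$
Taking second moments shows that $E\operatorname{Var}_{\pi_{k+1}}F^{(k+1)}=\frac12E\operatorname{Var}_{\pi_k}F^{(k)}$. Therefore
$$\operatorname{Var}_\pi F=2^kE\operatorname{Var}_{\pi_k}F^{(k)}. \tag{A.4}$$

By (A.2)–(A.4), almost surely $\pi_k$ is regular and $F^{(k)}$ is admissible for it. Apply (A.1) under $\pi_k$, multiply by $2^k$, and take expectations. With $V=(\nabla F(Z),H(Z))$, the result is
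$$E\,\Phi\big(E[V\mid\mathcal F_k]\big)\le\operatorname{Var}_\pi F\le E\,\Phi\big(E[V\mid\mathcal F_k,Z_k]\big). \tag{A.5}$$

*Step 4: the two bounds meet.* Applying (A.4) to the coordinate functions gives
$$E|Z_k-Z_k'|^2=2^{1-k}\operatorname{tr}\operatorname{Cov}(Z)\to0.$$
If $\varphi$ is $\ell$-Lipschitz, so is $\varphi_k$. Hence, by (A.2),
$$E\big|E[\varphi(Z)\mid\mathcal F_k,Z_k]-E[\varphi(Z)\mid\mathcal F_k]\big|\le\ell\,E|Z_k-Z_k'|\to0.$$
Lipschitz functions are dense in $L^1(\pi)$, and conditional expectations are $L^1$ contractions. The left side therefore tends to zero for every $\varphi\in L^1(\pi)$. By martingale convergence, both conditional expectations in (A.5) converge in $L^1$ to $E[V\mid\Xi]$. The matrix component $\bar H$ of this limit is almost surely positive definite.

Suppose first that $F$ has compact support. Then $\Phi(V)$ is bounded, and Jensen's inequality bounds both integrands in (A.5) by the same constant. Bounded convergence gives
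$$\operatorname{Var}F=E|TF|^2,\qquad TF=\bar H^{-1/2}E[\nabla F(Z)\mid\Xi]. \tag{A.6}$$

For general admissible $F$, we have $\chi_nF\to F$ in $L^2$ and $\nabla(\chi_nF)\to\nabla F$ in $L^1$. By (A.6), the sequence $T(\chi_nF)$ is Cauchy in $L^2$. It also converges in probability to $TF$. Thus (A.6) holds for $F$, and polarization gives (2.1). ∎

## APPENDIX B: PROOFS OF THE REPRESENTATIONS

Identity (2.1) extends to complex functions by separating real and imaginary parts. We also use the fact that an integrable random vector taking values in a finite-dimensional convex set has its mean in that set.

*Proof of Theorem 2.* First let $\pi$ be regular with Hessians in $\mathcal C$, and let each $f_j$ be $C^1$ with compact support. Then $F_j(z)=f_j(A_jz)$ is admissible, and
$$E[\nabla F_j(Z)\mid\Xi]=A_j^\top a_j,\qquad a_j=E[\nabla f_j(A_jZ)\mid\Xi].$$
Also $\bar H\in\mathcal C$ almost surely. By (2.1), the covariance matrix of the $F_j(Z)$ is the expectation, over $\Xi$, of the covariance matrix of the $a_j^\top A_jN$ with $N\sim N(0,\bar H^{-1})$. It therefore lies in the required cone.

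The cone is closed. For these bounded $f_j$, the conclusion thus passes to total variation limits of $\pi$. It then extends to all square-integrable $f_j$ by density. ∎

*Proof of Theorem 3.* By density, take $f_0$ to be $C^1$ with compact support and $f_1,\dots,f_k$ to be bounded. For $j\ge1$, put
$$F_j(\theta)=E[f_j(Y_j)\mid\theta],\qquad u_j=f_j(Y_j)-F_j(\theta).$$
Put $F_0=f_0$ and $u_0=0$.

We first check that $F_j$ is admissible. If $\theta_n\to\theta$, then $\sqrt{p_j(\cdot\mid\theta_n)}$ converges in $L^2$ by Scheffé's lemma. Its gradient in $\theta$ is bounded in $L^2$ and converges pointwise, hence weakly. Thus
$$\int f_j\nabla_\theta p_j=2\int f_j\sqrt{p_j}\,\nabla_\theta\sqrt{p_j}$$
is continuous in $\theta$. Fubini's theorem along line segments identifies it as $\nabla F_j$. The same argument with $f_j=1$ gives $E[s_j\mid\theta]=0$. Hence $\nabla F_j=E[u_js_j\mid\theta]$, which is integrable.

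Take $\Xi$ from Theorem 1 applied to $\theta$, conditionally independent of the $Y_j$ given $\theta$. Put $\bar J=E[J(\theta)\mid\Xi]$ and $b_j=E[\nabla F_j(\theta)\mid\Xi]$. Write $*$ for complex conjugation. The law of total covariance and (2.1) give, with $Y_0=\theta$,
$$\operatorname{Cov}\{f_i(Y_i),f_j(Y_j)\}=E\big\{E[u_iu_j^*\mid\Xi]+b_i^\top\bar J^{-1}b_j^*\big\}. \tag{B.1}$$

Now fix $\Xi$. Consider the real span of the components of the $s_j$ and the real and imaginary parts of the $u_j$. Let the vector $\xi$ list a basis of this span that is orthonormal under the conditional law. Write $u_j=a_j^\top\xi$ and $s_j=\Gamma_j^\top\xi$ for $j\ge1$, and put $a_0=b_0$. For $i,j\ge1$,
$$E[u_iu_j^*\mid\Xi]=a_i^\top a_j^*,\qquad b_j=\Gamma_j^\top a_j,\qquad\Gamma_i^\top\Gamma_j=E[M_{ij}(\theta)\mid\Xi].$$
The expression in braces in (B.1) is therefore $\operatorname{Cov}(a_i^\top N_i,a_j^\top N_j)$ in the model (2.3) with $J=\bar J$. The parameters of this model lie in the stated convex hull. ∎

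The following lemma handles nonsmooth factors.

**Lemma B.1.** *Let $\pi\propto\exp\{-U_0(z)-\sum_i\psi_i(L_iz)\}$ be a probability density, where the $L_i$ are surjective linear maps and the $\psi_i$ are convex with values in $(-\infty,\infty]$. Suppose $U_0+\epsilon\sum_i|L_iz|^2$ is finite and strongly convex for every $\epsilon>0$. Then $\pi$ is a total variation limit of densities of the same form, with the same $U_0$, in which each $\psi_i$ is smooth with a bounded positive definite Hessian.*

*Proof.* By monotone convergence, it suffices to approximate the density obtained by adding $\epsilon|\cdot|^2$ to each $\psi_i$. Keep this added term, and replace $\psi_i$ by its Moreau envelope
$$x\mapsto\inf_y\{\psi_i(y)+|x-y|^2/(2\lambda)\},\qquad0<\lambda\le1.$$
The envelopes are convex, have Lipschitz gradients, and share an affine lower bound. As $\lambda\to0$, they converge to $\psi_i$ off the boundary of its domain, which is a null set. Strong convexity gives an integrable dominating function, so the densities converge in total variation.

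Finally, convolve each envelope with a smooth symmetric kernel of shrinking compact support. This preserves convexity, the Lipschitz bound on the gradient, and the affine lower bound. Dominated convergence applies again. ∎

## APPENDIX C: PROOFS OF THE RATE BOUNDS

Each inequality between covariances below defines a closed convex cone of covariance matrices. By representation, it holds for all functions once it holds for linear functions in every model of $\mathcal N$. Throughout, $f_j$ is a mean-zero function of $Y_j$.

*Proof of Theorem 4(a) and (b).* The bound $R(Y_i,Y_j)\le\lambda$ is equivalent to
$$2|\langle f_i,f_j\rangle|\le\lambda(\|f_i\|^2+\|f_j\|^2)\quad\text{for all }f_i,f_j.$$
The bound $\|\sum_j\omega_jP_j\|\le\lambda$ is equivalent to
$$\Big\|\sum_j\omega_jf_j\Big\|^2\le\lambda\sum_j\omega_j\|f_j\|^2\quad\text{for all }f_0,\dots,f_k.$$
Indeed, on the direct sum weighted by the $\omega_j$, the map $(f_j)\mapsto\sum_j\omega_jf_j$ has adjoint $f\mapsto(P_jf)$. The same equivalences hold for the $\Pi_j$ and linear functions. This proves (a) and (b).

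*Proof of (c).* Put $\lambda=\sup_{\mathcal N}\|\Pi_0(\Pi_1+\Pi_2)\Pi_0\|$. Linear functions in the normal models satisfy
$$\sum_{j=1}^2\big\{2\operatorname{Re}\langle f_0,f_j\rangle-\|f_j\|^2\big\}\le\lambda\|f_0\|^2,$$
so all functions do. Choosing $f_j=P_jf_0$ gives
$$|\langle P_0P_1P_2f_0,f_0\rangle|=|\langle P_2f_0,P_1f_0\rangle|\le\tfrac12\big(\|P_1f_0\|^2+\|P_2f_0\|^2\big)\le\tfrac\lambda2\|f_0\|^2.$$
The spectral radius is at most the numerical radius, which proves the first inequality in (2.4).

For the second, let $f$ be a real linear function of $N_0$ with unit variance, and put $q_j=f-\Pi_jf$. Then
$$\rho\ge\langle\Pi_1f,\Pi_2f\rangle=1-\|q_1\|^2-\|q_2\|^2+\langle q_1,q_2\rangle\ge1-\tfrac32\big(\|q_1\|^2+\|q_2\|^2\big).$$
Since $\|\Pi_jf\|^2=1-\|q_j\|^2$, it follows that $\lambda/2\le1-(1-\rho)/3$.

*Proof of (d).* Consider one scalar triple, with correlations $c_{01},c_{12},c_{20}$. Their product $t$ is its lag-one autocorrelation, so $t\le\rho$. The correlation matrix is singular, so
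$$c_{01}^2+c_{12}^2+c_{20}^2=1+2t.$$
The symmetric matrix with zero diagonal and off-diagonal entries $|c_{ij}|$ thus has characteristic polynomial
$$x^3-(1+2t)x-2|t|=\begin{cases}(x-1)(x^2+x+2|t|),&t\le0,\\(x+1)(x^2-x-2t),&t>0.\end{cases}$$
Its largest eigenvalue is at most $2w$, where $w=(1+\sqrt{1+8\rho})/4$.

Summing over independent triples shows that linear functions satisfy
$$|\langle f_1,f_0\rangle+\langle f_2,f_1\rangle+\langle f_0,f_2\rangle|\le w\big(\|f_0\|^2+\|f_1\|^2+\|f_2\|^2\big).$$
By representation, all functions satisfy this inequality. It says that the operator
$$(f_0,f_1,f_2)\mapsto(P_0f_1,P_1f_2,P_2f_0)$$
has numerical radius at most $w$. The cube of this operator is block diagonal, with first block $P_0P_1P_2$. Hence $r_{1\&2}\le w^3$. Finally, $\rho=2w^2-w$, so
$$w^3-\rho=w(1-w)^2=\frac{w}{(1+2w)^2}(1-\rho)^2\le\frac{(1-\rho)^2}8 .$$

*Exactness.* The law $N(0,H^{-1})$ belongs to $\mathcal P(\mathcal C)$ for every $H\in\mathcal C$. Under this law, $P_j$ acts on linear functions as $\Pi_j$. This gives the reverse inequalities for the suprema in (a) and (b). If $\theta$ is scalar, it is an eigenfunction of the normal interweaving operator, with eigenvalue equal to its lag-one autocorrelation. This proves the last assertion. ∎

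*Proof of (2.7).* Put $P=\sum_j\omega_jP_j$ and $|b|_{\bar H}^2=b^\top\bar H^{-1}b$. Let $G$ and the $f_j$ be real $C^1$ functions with compact support, and put $b=E[\nabla G(Z)\mid\Xi]$. With $a_j$ as in the proof of Theorem 2, (2.1) gives
$$\sum_j\omega_j\operatorname{Var}\{G(Z)-f_j(A_jZ)\}=E\sum_j\omega_j|b-A_j^\top a_j|_{\bar H}^2\ge E\big[g(\bar H)|b|_{\bar H}^2\big].$$
The infimum of the left side over the $f_j$ is the Dirichlet form $\mathcal E(G)$ of $P$. For centered $F$, it follows that
$$\langle F,(I-P)^{-1}F\rangle=\sup_G\{2\operatorname{Cov}(F,G)-\mathcal E(G)\}\le E\big[|a|_{\bar H}^2/g(\bar H)\big],$$
where the left side is defined spectrally. The asymptotic variance is twice the left side minus $\operatorname{Var}F=E|a|_{\bar H}^2$. ∎

*Proof of the multivariate $1/8$ bound.* Let $\mathcal C$ consist of the joint Hessians obtained when the third function has an arbitrary positive definite Hessian. This set is convex, and the posterior lies in $\mathcal P(\mathcal C)$ by Lemma B.1.

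In each normal model, one linear transformation applied to both $\theta$ and $Y$ diagonalizes all three Hessians, because two of them are proportional. The model therefore splits. Each scalar component has negative log density $\{h_0\theta^2+h_1Y^2+h_2(Y-\theta)^2\}/2$, up to a constant. The covariances of $(\theta,Y)$, $(Y,\tilde Y)$, and $(\tilde Y,\theta)$ are then a common positive multiple of $h_2$, $h_0$, and $-h_1$. Thus $\rho=0$, and (2.5) applies. ∎

## APPENDIX D: PROOF OF THE WORST-CASE RATE FOR ASIS

*Reduction to two steps.* Let $\hat\theta(y)=(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}y$, and define
$$W=Y-X\hat\theta(Y)=\tilde Y-X\hat\theta(\tilde Y).$$
Use the linear coordinates $(W,u,v)$, where $u=\hat\theta(Y)$ and $v=\hat\theta(\tilde Y)$, so that $\theta=u-v$. Under the flat prior, the posterior density is a function of $Y=W+Xu$ times a function of $\tilde Y=W+Xv$.

Hence $Y$ and $\tilde Y$ are conditionally independent given $W$, which is a function of each. It follows that $P_1P_2$ is conditional expectation given $W$, and
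$$r_{1\&2}=R^2(\theta,W). \tag{D.1}$$
This is an instance of the connection, noted by Yu and Meng (2011), between ASIS and parameter expansion (Liu and Wu 1999).

*Proof of Theorem 5(a).* Both $\theta$ and $W$ are linear in $(\theta,Y)$. The joint Hessian is affine in $D=\operatorname{diag}(\psi_i'')$. By Lemma B.1, Theorem 2, and Theorem 4(a), it suffices to bound (D.1) when $\psi_i(y)=d_iy^2/2$ with arbitrary $d_i>0$.

In that case, $1-R^2(\theta,W)=\lambda_{\min}(V^{-1}V_W)$, where
$$V=\operatorname{Cov}(\theta)=\{X^\top(\Sigma+D^{-1})^{-1}X\}^{-1},$$
$$V_W=\operatorname{Cov}(\theta\mid W)=(X^\top DX)^{-1}+(X^\top\Sigma^{-1}X)^{-1}.$$

Let $G=(X^\top DX)^{-1}X^\top D$. Since $GX=I$, the Gauss–Markov theorem gives
$$V\preceq G(\Sigma+D^{-1})G^\top=(X^\top DX)^{-1}+G\Sigma G^\top .$$
Cramer's rule and the Cauchy–Binet formula give Jacobi's expression for a weighted least squares fit (see Ben-Tal and Teboulle 1990):
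$$Gy=\sum_{S\text{ elemental}}w_SX_S^{-1}y_S,\qquad w_S\propto\det(X_S)^2\prod_{i\in S}d_i,\qquad\sum_Sw_S=1.$$
By convexity and (3.2), every $a\in\mathbb R^p$ satisfies
$$a^\top G\Sigma G^\top a\le\max_Sa^\top(X_S^\top\Sigma_{SS}^{-1}X_S)^{-1}a\le\gamma^{-1}a^\top(X^\top\Sigma^{-1}X)^{-1}a.$$
Since $\gamma\le1$, we obtain $V\preceq\gamma^{-1}V_W$. Therefore $r_{1\&2}\le1-\gamma$.

For sharpness, let $S$ attain the minimum in (3.2). Put $d_i=\tau$ on $S$ and $d_i=1/\tau$ elsewhere. As $\tau\to\infty$,
$$V^{-1}\to X_S^\top\Sigma_{SS}^{-1}X_S,\qquad V_W\to(X^\top\Sigma^{-1}X)^{-1},$$
so the rate tends to $1-\gamma$. ∎

*Proof of Theorem 5(b).* Put $A=X-B\ne0$, take $\psi_i(y)=\delta y^2/2$, and let $\delta\to0$. Write $|x|_\Sigma^2=x^\top\Sigma^{-1}x$.

Starting from $\theta$, the draw of $Y$ has mean $\{X+O(\delta)\}\theta$. Since $E[\tilde Y\mid Y]=Y-B\hat\theta(Y)$, the following draw of $\tilde Y$ has mean $\{A+O(\delta)\}\theta$. Finally, $E[\theta\mid\tilde Y=x]=L_\delta x$ minimizes
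$$|x-A\theta|_\Sigma^2+\delta|x+B\theta|^2 .$$

Let $\theta_x$ minimize the first term alone. Comparing the objective at $L_\delta x$ and at $\theta_x$ gives
$$|A(L_\delta x-\theta_x)|_\Sigma^2+\delta|x+BL_\delta x|^2\le\delta|x+B\theta_x|^2 .$$
Thus $AL_\delta x\to A\theta_x$, and $BL_\delta x$ stays bounded. Since $A+B=X$ has full column rank, $L_\delta$ stays bounded. Taking $x$ in the range of $A$ shows that $AL_\delta A\to A$.

The conditional mean after one iteration is $T_\delta\theta$, where $T_\delta=L_\delta\{A+O(\delta)\}$. Along a subsequence, $T_\delta$ converges to a matrix $T$ with $AT=A$. Because $A\neq0$, this matrix has eigenvalue one. The eigenvalues of $T_\delta$ are eigenvalues of the interweaving operator on linear functions, so the rate tends to one along the subsequence. ∎

*The Poisson example.* Let $X=\mathbf 1$ and $\Sigma=I$. Take $\psi_1(y)=m(e^y-y)$, and $\psi_i(y)=\epsilon e^y$ for $i>1$. As $\epsilon\to0$, the vector $\tilde Y$ becomes standard normal and independent of $Y_1$. As $m\to\infty$ thereafter, $Y_1\to0$ in probability.

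In the limit, $\theta=-\tilde Y_1$ and $W_1=\tilde Y_1-n^{-1}\sum_i\tilde Y_i$, whose squared correlation is $1-1/n$. Maximal correlation is a supremum over bounded continuous functions, so it is lower semicontinuous under weak convergence. By (D.1) and Theorem 5(a), the ASIS rate approaches $1-1/n$.

## APPENDIX E: PROOF OF THE BOUND FOR DIRECT RESIDUAL AUGMENTATION

Put
$$U(\theta,Y)=\sum_i\psi_i(Y_i)+\tfrac12|Y-X\theta|_\Sigma^2,\qquad h(\theta)=E[Y\mid\theta],\qquad\lambda=1-e^{-L^2\sigma^2}.$$
Let $J_0(\theta)$ be the Hessian of $-\log\int e^{-U}dY$, and let $M(\theta)$ be the Fisher information of $\tilde Y=Y-h(\theta)$ given $\theta$. We first show that
$$M(\theta)\preceq\lambda\{J_0(\theta)+M(\theta)\}. \tag{E.1}$$

Until (E.1) is proved, expectations are conditional on $\theta$. The first three derivatives of each $\psi_i$ grow at most exponentially, while $e^{-U}$ has a normal tail bound. This justifies the differentiations and integrations by parts below.

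Fix $v\in\mathbb R^p$. Let $y$ be the derivative of $h$ in direction $v$, and put $z=(v,y)$ and $Q=z^\top\nabla U$. The score of $\tilde Y$ in direction $v$ is $-(Q-EQ)$, so $v^\top Mv=\operatorname{Var}Q$.

Write $D=\operatorname{diag}\{\psi_i''(Y_i)\}$. Differentiating $-\log\int e^{-U(\theta+\tau v,\,Y+\tau y)}dY$ twice at $\tau=0$ gives
$$v^\top(J_0+M)v=z^\top E[\nabla^2U]z\ge y^\top(ED)y. \tag{E.2}$$

We now use the choice of residual. Differentiating $h$ gives $\operatorname{Cov}(Y,v^\top\nabla_\theta U)=-y$. Integration by parts gives $\operatorname{Cov}(Y,y^\top\nabla_YU)=y$. Hence $Q$ is uncorrelated with $Y$, and
$$\operatorname{Var}Q\le\operatorname{Var}(Q-c^\top Y)\quad\text{for every }c.$$

The gradient $\nabla_YQ$ equals $Dy$ plus a constant. Put $D_0=(ED^{-1})^{-1}$, and choose $c$ so that $\nabla_Y(Q-c^\top Y)=(D-D_0)y$. Since $\nabla_Y^2U\succeq D$, the upper bound in (A.1) yields
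$$\operatorname{Var}Q\le y^\top E[(D-D_0)D^{-1}(D-D_0)]y=y^\top(ED-D_0)y. \tag{E.3}$$

To compare $D_0$ with $ED$, we use the Bakry–Émery criterion and Herbst's argument (Bakry, Gentil, and Ledoux 2014, chap. 5). If the Hessian of a negative log density is at least $\Sigma^{-1}$, and $\nabla\varphi^\top\Sigma\nabla\varphi\le\ell^2$ everywhere, then $Ee^{\varphi-E\varphi}\le e^{\ell^2/2}$. Applying this to $\varphi=\pm\log\psi_i''(Y_i)$ gives
$$E[D_{ii}]\,E[D_{ii}^{-1}]\le e^{L^2\Sigma_{ii}}.$$
Thus $D_0\succeq(1-\lambda)ED$. Together with (E.2) and (E.3), this proves (E.1).

Also $J_0=X^\top\Sigma^{-1}X-\operatorname{Cov}(\nabla_\theta U\mid\theta)\preceq X^\top\Sigma^{-1}X$. By (E.1), $J_0$ is positive semidefinite, and both $J_0$ and $M$ are bounded.

Suppose the negative log prior is smooth with a bounded positive definite Hessian. Then Theorem 3 applies, with $J(\theta)\succeq J_0(\theta)$. The inequality $M\preceq\lambda(J+M)$ is linear in $(J,M)$, so it holds throughout the convex hull. In (2.3),
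$$\|\Pi_0\Pi_1\|^2=\lambda_{\max}\{(J+M)^{-1}M\}\le\lambda .$$
Theorem 4(a) now gives (3.4).

For a general log-concave prior, apply Lemma B.1 to the posterior of $\theta$, approximating only the prior. The conditional law of $\tilde Y$ given $\theta$ is unchanged, so the joint laws converge in total variation. The correlation bound passes to the limit for bounded functions, and then to all square-integrable functions by density. ∎
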